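# Sharp Limits for Parameter Filtering with Truncated Signatures and Neural Jump ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence proof for input-output Neural Jump ODEs approximates the optimal filter by a function of the truncated signature of the observations. It gives no rate in the truncation level $m$. We determine the best possible rate for filtering the volatility of a Brownian motion. For any number of equidistant observations and any measurable function of their signature, the mean squared error is at least $2^{-m-O(\log^2 m)}$. A suitable sampling frequency achieves $O(m^2 2^{-m})$. Consequently, a non-recurrent model needs level $\log_2 n+O((\log\log n)^2)$ to compete with the optimal filter on $n$ observations, whereas a recurrent model needs level one. These results follow from a Fisher information bound with optimal exponent. It holds in every dimension and for every parameter of the increment distribution that leaves the mean fixed.

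## 1 Introduction

An online filter needs a summary of past observations. The input-output Neural Jump ODE (IO NJODE) of Heiss, Krach, Schmidt and Tambe-Ndonfack (2024), cited as [HKST], has two: a recurrent hidden state, and the signature of the interpolated observations truncated at level $m$. Their convergence theorem [HKST, Theorem 4.4] relies on the second. The networks built in its proof ignore the previous hidden state, and $m$ grows at an unspecified speed.

We ask how far this approximation can be improved in parameter filtering, a central application of [HKST]. Counting dimensions does not answer the question. A single polynomial, the realized variance, is sufficient for the volatility, and a neural network might extract it from a few signature levels. We show that this is impossible even approximately. Filtering this one number at the optimal rate takes $n^{1+o(1)}$ signature coordinates, essentially as many as storing all $n$ observations.

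### 1.1 Applications

The main bound covers volatility, as well as shape parameters such as skewness at a fixed mean. It allows random observation times. It concerns the information in the features, so it also applies to log-signatures, and larger networks or more training data cannot overcome it.

### 1.2 Contribution

For i.i.d. increments in $\mathbb R^d$, the level-$m$ signature carries Fisher information at most
$$(d+1)^{m+O(\log^2m)}\log(2n)$$
about such a parameter. For Gaussian increments the factor $\log(2n)$ disappears (Theorem 4.4). The base $d+1$ is optimal for every $d$ (Theorem 4.5). Section 5 derives the filtering rates, and Section 6 separates recurrent from non-recurrent IO NJODEs.

### 1.3 Related Work

Signatures entered the NJODE framework in Krach, Nübel and Teichmann (2022). Horvath et al. (2026) prove optimal polynomial rates for approximating smooth functionals by *linear* functions of the truncated signature, and Abi Jaber et al. (2026) study truncated and discretised expansions. Lower bounds for linear functions do not restrict neural networks. The preprint arXiv:2612.48865 obtains worst-case lower bounds for path recovery from pairs of paths with equal truncated signatures. Our bounds concern a single parameter and typical random paths.

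Identifiability of piecewise linear paths was studied by Améndola, Friz and Sturmfels (2019) and by Pfeffer, Seigal and Sturmfels (2019). The latter recover paths with at most as many steps as dimensions. The lead-lag transform makes realized variance a level-two feature (Flint, Hambly and Lyons, 2016), and our results quantify what is lost without it.

Several ideas in the proof come from elsewhere. Bounding Fisher information by entropy growth is the principle behind thermodynamic uncertainty relations (see Hasegawa and Van Vu, 2019). Entropy increments control translates of a random walk's law in Benjamini et al. (2015). Comparing generators by writing them as words follows Diaconis and Saloff-Coste (1993). Our words are composition formulas in the tradition of Suzuki (1990) and Yoshida (1990). Murota, Dai and Koczor (2026) recently removed the exponential overhead of such formulas in Hamiltonian simulation. We need an exact identity with small coefficients, which we prove in Appendix A.

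## 2 Problem Setting

### 2.1 Observations and Their Signature

An input process $U$ in $\mathbb R^{d_U}$ with $U_0=0$ is completely observed at times $0=t_0<\dots<t_n\le1$, where $n$ is deterministic. As in [HKST], the observation count, the time and the value of $U$ are interpolated linearly. Put
$$X_k=(t_k-t_{k-1},\,U_{t_k}-U_{t_{k-1}})\in\mathbb R^d,\qquad d=d_U+1.$$
For equidistant times, the time channel duplicates the counting channel. We then omit it, so that $d=d_U$.

We work in the tensor algebra over letters $e_0,\dots,e_d$, truncated at level $m\ge2$. Identify $x\in\mathbb R^d$ with $\sum_{i\ge1}x^ie_i$, and define
$$s(x)=\exp(e_0+x),\qquad S_k(x_1,\dots,x_k)=s(x_1)\cdots s(x_k),\qquad g_k=S_k(X_1,\dots,X_k).$$
By Chen's identity, $g_k$ is the truncated signature available at $t_k$.

Truncated signatures form the free nilpotent group. The coefficients $g^w$ of the Lyndon words $w$ of length at most $m$ are global polynomial coordinates on this group (Reutenauer, 1993; Améndola et al., 2019). Let $D+1$ be their number. Witt's formula gives
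$$(d+1)^m/m\le D+1\le2(d+1)^m. \tag{1}$$

Let $\Gamma_k\cong\mathbb R^D$ be the layer on which the coefficient of $e_0$ equals $k$. We equip the group $\Gamma=\bigcup_{k\in\mathbb Z}\Gamma_k$ with Lebesgue measure on each layer. Translations are unitriangular in these coordinates, so they preserve this measure. Differential entropy is denoted by $h$.

### 2.2 Information in the Signature

For a function $\psi:\mathbb R^d\to\mathbb R$, define
$$\mathcal I_{m,n}=\Big\|\,\mathbb E\Big[\sum_{k=1}^n\psi(X_k)\,\Big|\,g_n\Big]\Big\|_{L^2}^2 .$$
If $\psi$ is the score of a regular family of increment laws, then $\mathcal I_{m,n}$ is the Fisher information of $g_n$. The full sample has information $n\,\mathbb E\psi(X_1)^2$.

An invertible affine map $x\mapsto Mx+b$ induces an algebra automorphism that sends $s(x)$ to $s(Mx+b)$. Applying it to all increments therefore leaves the $\sigma$-algebra of $g_n$ unchanged. We call this *affine invariance*.

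### 2.3 Notation and Assumptions

**Assumption 1.** The $X_k$ are independent copies of a variable $X$ with density $q$. For some $\kappa>0$, we have $q(x)\le\kappa e^{-|x|/\kappa}$ everywhere and $q\ge1/\kappa$ on some ball.

**Assumption 2.** We have $\mathbb E\psi(X)^4<\infty$, $\mathbb E\psi(X)=0$ and $\mathbb E[\psi(X)X]=0$.

For a score, the last condition says that the parameter does not move the mean to first order. It cannot be dropped: otherwise the level-one feature $\sum X_k$ already has information of order $n$.

By affine invariance, we assume that $q$ is bounded below on $B=\{|x|\le2\}$, and that $q$ is standard normal if it is Gaussian. Constants $C$ depend only on $d,q,\psi$ and may change from line to line.

## 3 The Non-Recurrent Neural Jump ODE Model

In the IO NJODE [HKST, Definition 3.5], a hidden state $H$ follows a neural ODE between observations. At $t_k$ it is reset by a bounded-output network $\rho$. The inputs of $\rho$ are $H_{t_k-}$, $t_k$, $g_k$, $U_0$, $k$, the smallest time gap so far, and the running maximum
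$$U_k^\star=\max_{i\le k}|U_{t_i}|_1.$$
A readout network maps $H_t$ to the prediction $G_t$ of the output process $V$.

**Definition 3.1.** The model is *non-recurrent* if $\rho$ does not depend on $H_{t_k-}$. We impose no bound on network sizes or weights.

With complete observations, the objective function of [HKST] is
$$\Psi(G)=\mathbb E\Big[\frac1n\sum_{k=1}^n\big(|V_{t_k}-G_{t_k}|^2+|V_{t_k}-G_{t_k-}|^2\big)\Big].$$
It is minimized by the conditional expectation $\hat V$ of $V$ given the observations so far.

## 4 Information Bounds

### 4.1 An Upper Bound on the Information

We first state three lemmas. Let $\mathcal V_k$ be the Zariski closure of $S_k((\mathbb C^d)^k)$, with $\mathcal V_0=\{1\}$.

**Lemma 4.1.** If $\dim\mathcal V_k=\dim\mathcal V_{k-1}$, then this dimension is $D$. In particular, $\dim\mathcal V_D=D$.

*Proof.* Write $\mathcal V=\mathcal V_{k-1}$. The closed sets $\mathcal Vs(x)$ and $s(x)\mathcal V$ lie in the irreducible variety $\mathcal V_k$ and have its dimension, so all of them equal $\mathcal V_k$. The closed subgroup $\{g:\mathcal Vg=\mathcal V\}$ therefore contains every $s(x)s(0)^{-1}$ and is normalized by $s(0)$.

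Differentiating at $x=0$, we see that its Lie algebra contains $\int_j^{j+1}e^{r\operatorname{ad}e_0}e_i\,dr$ for all integers $j$ and all $i\ge1$. The integrand is polynomial in $r$, so the Lie algebra contains every $(\operatorname{ad}e_0)^le_i$. These elements generate the $D$-dimensional Lie algebra of the layer zero. Hence $\dim\mathcal V=D$. ∎

The next lemma writes one step exactly as a short word in small steps. It is proved in Appendix A.

**Lemma 4.2.** There is $L_m\le e^{C\log^2m}$ with the following property. For each $\eta\in(0,1]$ there are $L\le L_m/\eta$, signs $\epsilon_i$ and numbers $c_i\in[-\eta,\eta]$ such that
$$s(x)=\prod_{i=1}^Ls\big((1-c_i)z+c_ix\big)^{\epsilon_i}\qquad\text{for all }x,z\in\mathbb R^d. \tag{2}$$

The third lemma is proved in Appendix B.

**Lemma 4.3.** Under Assumption 1, $g_k$ has a density $p_k$ on $\Gamma_k$ for $k\ge D$, and
$$-Cm^2D\le h(g_k)\le CmD\log(2k).$$
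If $q$ is standard normal, there is $Q\in[0,mD]$ such that $|h(g_k)-Q\log k|\le Cm^2D$ for all $k\ge D$.

**Theorem 4.4.** Under Assumptions 1 and 2, for all $m\ge2$ and $n\ge1$,
$$\mathcal I_{m,n}\le(d+1)^m\,e^{C\log^2m}\log(2n).$$
If $q$ is Gaussian, then $\sup_n\mathcal I_{m,n}\le(d+1)^me^{C\log^2m}$.

*Proof.* Fix $D\le a<n$ and put $\Lambda=2+h(g_{n-1})-h(g_a)$. We first prove
$$\Big\|\,\mathbb E\Big[\sum_{k=a+1}^n\psi(X_k)\,\Big|\,g_n\Big]\Big\|_{L^2}\le CL_m^5\sqrt\Lambda. \tag{3}$$
To do so, we show that the total response of any statistic to an increment $x$ is almost affine in $x$.

**Step 1: The response function.** Let $F$ be bounded and measurable with $\mathbb EF(g_n)^2\le1$. Define
$$u(g)=\mathbb E\,F\big(g\,s(X_{k+1})\cdots s(X_n)\big)\qquad(g\in\Gamma_k,\ a\le k\le n),$$
and $u=0$ on the other layers. Put $p=\sum_{k=a}^{n-1}p_k$ and $\nabla_xu(g)=u(gs(x))-u(g)$. With integrals over $\Gamma$, set
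$$\phi(x)=\int p\,\nabla_xu,\qquad v(x)^2=\int p\,(\nabla_xu)^2,\qquad \Delta(x)^2=\int\Big(\sqrt{p(gs(x))}-\sqrt{p(g)}\Big)^2dg.$$
We claim that
$$\mathbb E[\psi(X)\phi(X)]=\mathbb E\Big[F(g_n)\sum_{k=a+1}^n\psi(X_k)\Big],\qquad\mathbb Ev(X)^2\le1,\qquad\mathbb E\Delta(X)^2\le\Lambda. \tag{4}$$

The first two statements hold because $u(g_k)$ is a martingale ending in $F(g_n)$ and $\mathbb E\psi(X)=0$. For the third, the layers $a-1$ and $n-1$ each contribute $1$ to $\Delta(x)^2$. On a layer $a\le k\le n-2$, bound the squared Hellinger distance by the relative entropy
$$\int p_k(g)\log\frac{p_k(g)}{p_{k+1}(gs(x))}\,dg.$$
Its mean over $x\sim q$ is $h(g_{k+1})-h(g_k)$. Summing over $k$ proves (4).

**Step 2: The response almost respects every relation.** We show that $\prod_{i=1}^Ls(y_i)^{\epsilon_i}=1$ implies
$$\Big|\sum_i\epsilon_i\phi(y_i)\Big|\le2\Big(\sum_i\Delta(y_i)\Big)\Big(\sum_iv(y_i)\Big). \tag{5}$$

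Let $w_0=1,w_1,\dots,w_L=1$ be the partial products. Put $b_i=w_{i-1}$ if $\epsilon_i=1$ and $b_i=w_i$ otherwise. By telescoping, $\sum_i\epsilon_i\nabla_{y_i}u(gb_i)=0$ for every $g$. Multiply this identity by $\underline p(g)=\min_jp(gw_j)$ and integrate. Since the measure is invariant,
$$\sum_i\epsilon_i\phi(y_i)=\sum_i\epsilon_i\int\big(p(gb_i)-\underline p(g)\big)\nabla_{y_i}u(gb_i)\,dg.$$
Moreover,
$$0\le p(gb_i)-\underline p(g)\le2\sqrt{p(gb_i)}\sum_{j=1}^L\Big|\sqrt{p(gw_j)}-\sqrt{p(gw_{j-1})}\Big|.$$
The $j$-th summand has $L^2(dg)$-norm $\Delta(y_j)$, so the Cauchy–Schwarz inequality gives (5).

**Step 3: The response is almost affine.** Choose an affine function $\ell$ minimizing $\mathcal E=\int_B|\phi-\ell|$, and put $\tilde\phi=\phi-\ell$. The minimum is finite because $\phi$ is bounded. Fix a smooth probability density $\chi$ supported in the unit ball.

Let $x\in\mathbb R^d$ and $\eta\le1/(2+2|x|)$. Apply (2) with a random $z\sim\chi$. Each $y_i=(1-c_i)z+c_ix$ lies in $B$ and has density
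$$y\mapsto(1-c_i)^{-d}\,\chi\Big(\frac{y-c_ix}{1-c_i}\Big). \tag{6}$$
This density is at most $Cq$. By (4), $\mathbb Ev(y_i)^2\le C$ and $\mathbb E\Delta(y_i)^2\le C\Lambda$.

The triangle inequality gives $\Delta(x)\le\sum_i\Delta(y_i)$. The first level of (2) gives $\sum\epsilon_i=1$ and $\sum\epsilon_iy_i=x$, so $\ell(x)=\sum\epsilon_i\ell(y_i)$. Apply (5) to the relation (2) and average over $z$. This yields
$$\Big|\tilde\phi(x)-\sum_i\epsilon_i\,\mathbb E\tilde\phi(y_i)\Big|\le CL\sqrt\Lambda\,\big(v(x)+L\big),\qquad L\le L_m/\eta. \tag{7}$$

First fix $\eta\le1/6$ and let $x$ range over $B$. Differentiating (6) twice shows that $x\mapsto\mathbb E\tilde\phi(y_i)$ has second derivatives bounded by $C\eta^2\mathcal E$. On $B$, the sum in (7) is therefore within $CL\eta^2\mathcal E$ of an affine function. Integrate (7) over $B$ and use the minimality of $\mathcal E$. For some $C_1\ge1$,
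$$\mathcal E\le C_1L_m\eta\,\mathcal E+C(L_m/\eta)^2\sqrt\Lambda.$$
Taking $\eta=1/(6C_1L_m)$ gives $\mathcal E\le CL_m^4\sqrt\Lambda$.

Now let $x$ be arbitrary and take $\eta=1/(2+2|x|)$ in (7). Since $|\mathbb E\tilde\phi(y_i)|\le C\mathcal E$,
$$|\tilde\phi(x)|\le CL_m^5\sqrt\Lambda\,(1+|x|)^2\big(1+v(x)\big).$$
By Assumption 2, $\mathbb E[\psi(X)\phi(X)]=\mathbb E[\psi(X)\tilde\phi(X)]$. Also $\psi(X)(1+|X|)^2\in L^2$. Together with (4), this gives $|\mathbb E[\psi(X)\phi(X)]|\le CL_m^5\sqrt\Lambda$. Taking the supremum over $F$ proves (3).

**Step 4: The early increments.** For $n\le2D$, the bound $\mathcal I_{m,n}\le Cn$ suffices. Let $n>2D$.

In the general case take $a=D$. The sum of the first $D$ scores has $L^2$-norm at most $C\sqrt D$, and Lemma 4.3 gives $\Lambda\le Cm^2D\log(2n)$.

In the Gaussian case, Lemma 4.3 gives $\Lambda\le Cm^2D$ whenever $a\ge\lfloor n/2\rfloor$. Thus (3) controls the second half of the sum. Reversal of words is an anti-automorphism that fixes each $s(x)$. Hence $g_n$ and $s(X_n)\cdots s(X_1)$ generate the same $\sigma$-algebra, and the same bound holds for the first half.

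Both assertions now follow from (1) and $L_m\le e^{C\log^2m}$. ∎

### 4.2 Optimality of the Exponent

Define
$$n_m=\max\Big\{1,\Big\lfloor\frac{(d+1)^{m-1}}{11\,d\,m^{d+1}}\Big\rfloor\Big\}.$$

**Theorem 4.5.** If $n\le n_m$ and $(X_1,\dots,X_n)$ has a density, then it is almost surely a measurable function of $g_n$. In particular, under Assumptions 1 and 2, $\mathcal I_{m,n}=n\,\mathbb E\psi(X)^2$ for $n\le n_m$. For Gaussian $q$ and $\psi\ne0$, we obtain
$$\sup_n\mathcal I_{m,n}=(d+1)^{m+O(\log^2m)}.$$

We use Bézout's inequality: polynomials of degree at most $m$ on $\mathbb C^N$ have at most $m^N$ isolated common zeros.

*Proof.* Call a complex tuple *generic* if its coordinates are algebraically independent over $\mathbb Q$. Field automorphisms of $\mathbb C$ act transitively on generic tuples of a given length. Real generic tuples form a Borel set of full measure, and injective Borel maps have Borel inverses. It therefore suffices to show that $S_n$ is injective on generic tuples. This is clear for $n=1$.

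Suppose that $x\ne y$ are generic and $S_n(x)=S_n(y)$. Cancel common final entries and prepend new common generic ones, so that $x_n\ne y_n$. Then apply to all entries an affine map whose coefficients are generic over $\mathbb Q(x,y)$. By affine invariance, we may thus assume that the pair $(x_n,y_n)\in\mathbb C^{2d}$ is generic as well.

**Step 1: The possible last increments.** For generic $w\in(\mathbb C^d)^k$, consider the polynomials with coefficients in $\mathbb Q(S_k(w))$ that vanish at $w_k$. Let $\mathcal W(w)\subset\mathbb C^d$ be their common zero set. Its components are conjugate, so it has pure dimension $r_k$. This dimension and its degree $\delta_k$ depend only on $k$.

Generic tuples with equal signatures have equal $\mathcal W$, because the isomorphism between their fields fixes the signature.

If $(z,w)$ is generic and $z$ has length $n$, then
$$\mathcal W(w)\subset\mathcal W(z,w). \tag{8}$$
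Indeed, adjoining $z$ to $\mathbb Q(S_k(w))$ does not change the zero set, and the enlarged field contains the coordinates of $S_{n+k}(z,w)$.

**Step 2: The inclusion is strict for $k\le N:=\lfloor D/d\rfloor$.** Suppose that equality holds in (8). By conjugation it holds for all generic $(z,w)$. On generic tuples of length $n+k$, the set $\mathcal W$ then depends only on the last $k$ entries.

Assume that it is a function $\omega$ of the last $j$ entries, where $1\le j\le k$. Take tuples $z,t$ of lengths $k-j+1$ and $j-1$, jointly generic over $\mathbb Q(x,y)$. The tuples $(z,x,t)$ and $(z,y,t)$ have equal signatures, so $\omega(x_n,t)=\omega(y_n,t)$. By conjugation, $\omega(\alpha,t)=\omega(\beta,t)$ for every generic $(\alpha,\beta,t)$. Any two admissible values of $\alpha$ can be compared with a common $\beta$. Hence $\omega$ depends only on $t$.

By induction, $\mathcal W$ is constant. It then contains every generic point, so $r_k=d$.

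Write $K_j=\mathbb Q(S_j(w_1,\dots,w_j))$. Since $K_k(w_k)=K_{k-1}(w_k)$, transcendence degrees give
$$\dim\mathcal V_k+r_k=\dim\mathcal V_{k-1}+d.$$
Lemma 4.1 now implies $D=\dim\mathcal V_{k-1}\le d(k-1)$, which contradicts $k\le N$.

It follows that $(r_k,\delta_k)$ increases strictly in lexicographic order along each residue class modulo $n$, for $k\le N$. Each value of $\delta_k$ therefore occurs at most $(d+1)n$ times, and
$$\prod_{k=1}^N\delta_k\ge\frac{N!}{((d+1)n)^N}\ge\Big(\frac{N}{e(d+1)n}\Big)^N. \tag{9}$$

**Step 3: Bounding the degrees.** Fix a generic $w$ of length $N$. For each $k$, choose a general rational linear projection $\mathbb C^d\to\mathbb C^{r_k}$, so that it is finite of degree $\delta_k$ on $\mathcal W(w_1,\dots,w_k)$. Let $\beta_k$ be the image of $w_k$. Then $\beta_k$ is algebraically independent over $K_k$, and $[K_k(w_k):K_k(\beta_k)]=\delta_k$.

Put $K_k'=K_k(\beta_1,\dots,\beta_k)$. By induction, $(\beta_1,\dots,\beta_{k-1})$ is algebraically independent over $K_{k-1}$, and hence over $K_{k-1}(w_k)=K_k(w_k)$. This carries the induction to $k$ and shows that $[K_k'(w_k):K_k']=\delta_k$. Since $K_k'(w_k)=K_{k-1}'(w_k)$, the tower law gives
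$$[\mathbb Q(w):K_N']=\prod_{k=1}^N\delta_k.$$

This is the size of a generic fibre of the polynomial map $w\mapsto(S_N(w),\beta_1,\dots,\beta_N)$. By Bézout's inequality it is at most $m^{dN}$. With (9), we get $N\le e(d+1)m^dn$. By (1), $N\ge(d+1)^m/(4dm)$. Since $4e<11$, this forces $n>n_m$. ∎

## 5 Examples Satisfying the Assumptions

### 5.1 Volatility Filtering

**Example 5.1.** Let $U=\sigma W$ and $V=\sigma$, where $W$ is a standard Brownian motion independent of $\sigma\sim\operatorname{Unif}[1,2]$. Let $t_k=k/n$. Define
$$R(m,k)=\mathbb E\operatorname{Var}(\sigma\mid g_k),\qquad R^\star(m,k)=\mathbb E\operatorname{Var}(\sigma\mid g_k,U_k^\star).$$
By scaling, these errors do not depend on $n$.

**Theorem 5.2.** For all $m\ge2$ and $k\ge1$,
$$R(m,k)\ge2^{-m}e^{-C\log^2m},\qquad R^\star(m,k)\ge\frac{2^{-m}e^{-C\log^2m}}{\log^2(2k)}.$$
Conversely, $R(m,n_m)\le Cm^22^{-m}$.

*Proof.* We may take $n=k$.

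**Step 1: The upper bound.** Put $\hat\sigma^2=\sum_iX_i^2$. Since $(\hat\sigma-\sigma)^2\le(\hat\sigma^2-\sigma^2)^2/\sigma^2$,
$$\mathbb E(\hat\sigma-\sigma)^2\le8/k. \tag{10}$$
For $k=n_m$, Theorem 4.5 makes $\hat\sigma$ a function of $g_k$.

**Step 2: The signature alone.** Given $\sigma$, the standardized increments $\xi_i$ are standard normal, and the score is $\sigma^{-1}\sum_i(\xi_i^2-1)$. By Theorem 4.4 and affine invariance, $g_k$ has Fisher information at most $\mathcal J_m=2^me^{C\log^2m}$ for all $k$ and all $\sigma\in[1,2]$.

Suppose that a statistic has information at most $\mathcal J\ge4$ on $[1,2]$, and put $\varepsilon=\mathcal J^{-1/2}$. By Cauchy–Schwarz, the probability of any event of this statistic has derivative at most $\sqrt{\mathcal J}/2$ in absolute value. Its laws under $\sigma$ and $\sigma+\varepsilon$ are therefore within $1/2$ in total variation.

Whenever this distance is at most $3/4$, the two quadratic risks of any estimator sum to at least $\varepsilon^2/8$. Integrating over $\sigma\in[1,3/2]$ bounds the Bayes risk below by $1/(32\mathcal J)$. Taking $\mathcal J=\mathcal J_m$ proves the first claim.

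**Step 3: Finding the maximum with few queries.** Bisect the grid recursively into intervals whose numbers of steps are as equal as possible. There are fewer than $2k$ intervals, and those of generation $l$ have length in $[2^{-l-1},2^{1-l}]$. Put $a_l=C_0\sqrt{2^{-l}\log(2k)}$. Let $E$ be the event that, for every $l$, the oscillation of $U$ on each interval of generation $l$ is at most $a_l$. For large $C_0$, a union bound gives $\mathbb P_\sigma(E)\ge0.99$ for all $\sigma\in[1,2]$.

Reveal $U_1$ and start with the interval $[0,1]$. At the start of round $l$, let $M_l$ be the largest revealed value of $|U|$. Split each current interval $[s,t]$ of generation $l$ that has at least two steps and satisfies $|U_s|\ge M_l-a_l$. Reveal $U$ at the splitting point.

On $E$, an interval with a grid maximizer in its interior is always split. So the procedure finds $U_k^\star$, and $M_l\ge U_k^\star-a_l$. In any round with a split, generation $l$ of the full bisection covers $[0,1]$, so $\sup|U|\le U_k^\star+a_l$. Every split interval therefore satisfies $|U_s|\ge\sup|U|-3a_l$.

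By the reflection principle on both sides of $s$, this inequality has probability at most
$$2\min\{1,3a_l/\sqrt s\}\,\min\{1,3a_l/\sqrt{1-s}\}.$$
Summing over the left endpoints of generation $l$ gives at most $C\log(2k)$. The expected number of splits on $E$ is thus at most $C\log^2(2k)$. Stop the procedure after $N=\lceil100C\log^2(2k)\rceil$ splits. It still finds $U_k^\star$ with probability at least $0.98$ under every $\sigma$.

**Step 4: The information in these queries.** Finally, reveal the signature of each interval of the resulting partition. The complete record determines $g_k$.

Each revealed value amounts to one new $N(0,\sigma^2)$ variable, which has information at most $2$. Given these values, the bridges on the final intervals are independent. By affine invariance, the signature of an interval is then equivalent to the signature of its bridge. The law of the latter does not depend on the revealed values. It has information at most $\mathcal J_m$, since it is a function of the signature of an unconditioned block of the same length.

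By the chain rule, the record has information at most $\mathcal J=(N+1)(\mathcal J_m+2)$. For $\varepsilon=\mathcal J^{-1/2}$, the laws of $(g_k,U_k^\star)$ under $\sigma$ and $\sigma+\varepsilon$ are within $1/2+0.04$ in total variation. The argument of Step 2 completes the proof. ∎

### 5.2 Uncertain Drift and Irregular Observations

**Example 5.3.** Let $U_t=\nu t+\sigma W_t$, where $\nu=\mu-\sigma^2/2$ and $\mu$ is an independent nondegenerate normal variable. This is the logarithm of the geometric Brownian motion in [HKST, Example 5.2]. If $\nu$ is revealed, affine invariance removes the drift. On $\{|\nu|\le1\}$, the conditional density of $\sigma$ is bounded below. Step 2 above therefore gives the same lower bound on $R(m,k)$, with a different constant.

**Example 5.4.** In Example 5.1, let the time gaps be $\tau_i/n$, with $\tau_i$ i.i.d. uniform on $[1/2,1]$ and independent of $(\sigma,W)$. Given $\sigma$, the rescaled increments $(\tau_i,\sqrt{\tau_i}\,\xi_i)$ and the score $\xi_i^2-1$ satisfy Assumptions 1 and 2 with $d=2$. Repeating Steps 1 and 2, with increments standardized by their time gaps, gives
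$$R(m,k)\ge\frac{3^{-m}e^{-C\log^2m}}{\log(2k)},\qquad R(m,n_m)\le Cm^33^{-m}.$$

## 6 Implications of the Choice of Architecture

**Corollary 6.1.** In Example 5.1, the following statements hold.

1. Every non-recurrent IO NJODE of level $m\ge2$ satisfies
$$\Psi(G)\ge\frac{2^{-m}e^{-C\log^2m}}{\log^2(2n)},\qquad\text{whereas}\qquad\Psi(\hat V)\le\frac{C\log(2n)}n.$$
2. Fix $c>1$. The smallest level at which a non-recurrent model achieves $\Psi(G)\le c\,\Psi(\hat V)$ is $\log_2n+O((\log\log n)^2)$.
3. Recurrent models of level one and hidden dimension three have $\inf\Psi(G)=\Psi(\hat V)$ for every $n$.

*Proof.* In a non-recurrent model, $G_{t_k}$ is a function of $(g_k,U_k^\star)$, since the other inputs are deterministic. Theorem 5.2 and (10) give statement 1, which implies the lower bound in statement 2.

For the upper bound, $n\le n_m$ holds for some $m=\log_2n+2\log_2\log_2n+O(1)$. By Theorem 4.5, $\hat V_{t_k}$ is then a measurable function of $g_k$ with values in $[1,2]$, for all $k\le n$. Bounded-output networks approximate this function in $L^2$ (Hornik, 1991). Take such a network as $\rho$, with zero vector field and identity readout. Since $\hat V$ is constant between observations, the loss approaches $\Psi(\hat V)$.

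For statement 3, use zero vector field, $H_0=0$ and the jump map
$$(H^1,H^2,H^3)\mapsto\big(U_{t_k},\ H^2+(U_{t_k}-H^1)^2,\ k\big).$$
By Bayes' formula, $\hat V$ is a continuous $[1,2]$-valued function of $(H^2,H^3)$. Choose a compact set of observations with probability close to one, and an output bound for $\rho$ that exceeds all states arising from this set. Approximate the readout uniformly on the resulting ball, and the jump map uniformly on compact sets. After at most $n$ jumps, the error is arbitrarily small on the chosen set and uniformly bounded outside it. ∎

The experiments of [HKST] use a recurrent encoder, so the lower bound does not apply to them. Corollary 6.1 shows that a convergence theory with few signature features must use recurrence or change the features.

## 7 Conclusion

Over all equidistant sampling frequencies, the smallest mean squared error for filtering volatility from the level-$m$ signature is $2^{-m+o(m)}$. This is the limit of the signature approximation behind the IO NJODE convergence theorem.

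Three questions remain open here. The matching upper bound uses about $2^m/m^2$ observations and exact arithmetic, and we do not determine the error at much higher frequencies. The factor $e^{C\log^2m}$ and the logarithms in $n$ have not been optimized. Finally, state-dependent increments, as in the Cox–Ingersoll–Ross model, are not covered.

## Appendix

### A Short Words

We use Markov's inequality: a polynomial $P$ of degree at most $r$ on an interval of length $T$ satisfies $\|P'\|_\infty\le2r^2T^{-1}\|P\|_\infty$.

**Lemma A.1.** Let $\mathfrak n=\mathfrak n_1\oplus\dots\oplus\mathfrak n_m$ be a finite-dimensional graded real Lie algebra, and let $\delta_b$ multiply $\mathfrak n_j$ by $b^j$. Suppose that $A\in\exp(Y+\mathfrak n_{\ge2})$ with $Y\in\mathfrak n_1$. Then $e^Y$ is a product of at most $N_m=e^{C\log^2m}$ factors $(\delta_bA)^{\pm1}$ with $b\in[0,1]$. The constant is absolute.

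*Proof.* Suppose that $A=e^Ee^Y$ with $E\in\mathfrak n_{\ge r}$ and $r\ge2$. We construct a product of $Cr^4$ factors that equals $e^Y$ modulo $\mathfrak n_{\ge2r}$. Iterating for $r=2,4,8,\dots$ up to $m$ proves the lemma. We work modulo $\mathfrak n_{\ge2r}$, where $\mathfrak n_{\ge r}$ is abelian.

**Step 1: Available corrections.** Put
$$T_{\tau,b}=e^{\tau\operatorname{ad}Y}\delta_b,\qquad K=T_{0,1/2}+T_{1/2,1/2},\qquad F=KE-E.$$
Then $(\delta_{1/2}A)^2A^{-1}=e^F$. Dilate this identity by $b$ and conjugate it by $\delta_\tau A$. This writes $\exp(T_{\tau,b}F)$ with five factors, for all $\tau,b\in[0,1]$.

Since $T_{\tau,b}T_{\tau',b'}=T_{\tau+b\tau',bb'}$, we have $K^l=\sum_{0\le i<2^l}T_{i2^{-l},2^{-l}}$. As $r\ge2$, it follows that $K^lE\to0$. Hence $-E=\sum_{l\ge0}K^lF$.

**Step 2: A finite real combination.** Let $\mathcal C$ be the convex hull of all $\pm T_{\tau,b}F$ with $\tau,b\in[0,1]$. It is compact and lies in the span of at most $r^2$ vectors $(\operatorname{ad}Y)^lF_j$, where the $F_j$ are the homogeneous parts of $F$.

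Let $\lambda$ be a linear functional bounded by $1$ on $\mathcal C$. The polynomial $b\mapsto\lambda(T_{\tau,b}F)$ has degree below $2r$ and vanishes to second order at $0$. Two applications of Markov's inequality bound it by $32r^4b^2$. Therefore
$$|\lambda(E)|\le32r^4\sum_{l\ge0}2^l4^{-l}=64r^4.$$
By separation and Carathéodory's theorem,
$$-E=\sum_{i=1}^{r^2+1}\theta_iT_{\tau_i,b_i}F,\qquad\sum_i|\theta_i|\le64r^4.$$

**Step 3: Integer coefficients.** The integer parts of the $|\theta_i|$ cost at most $320r^4$ factors. Consider a fractional part $\theta\in[0,1]$.

The vectors $(\int_0^1t^j\omega(t)\,dt)_{0\le j\le2r-1}$ with $0\le\omega\le1$ form a compact convex set. Among those that agree with the vector of $\omega\equiv\theta$ for $j\le2r-2$, maximize the last entry. The maximizer is a boundary point. By a supporting hyperplane, its $\omega$ is the indicator of $\{R>0\}$ for a nonzero polynomial $R$ of degree below $2r$. Up to a null set, this is a union of at most $r$ intervals.

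For $P(t)=T_{\tau,tb}F$ we have $P(0)=0$, and thus $\theta P(1)=\int_0^1\omega P'$. This is a signed sum of at most $2r$ values of $P$. The fractional parts therefore cost at most $10r(r^2+1)$ factors. So $e^{-E}A=e^Y$ is a product of $Cr^4$ factors. ∎

*Proof of Lemma 4.2.* It suffices to use two letters and to write $s(1)$ as a word in the elements $s(c)=\exp(e_0+ce_1)$ with $|c|\le\eta$. The substitution $e_0\mapsto e_0+z$, $e_1\mapsto x-z$ then gives (2).

Put $y(r)=e^{r\operatorname{ad}e_0}e_1$, which is a polynomial in $r$ of degree below $m$. Let $T=4m^2$ and $Y_j=\int_j^{j+1}y(r)\,dr$ for $0\le j<T$.

Suppose that a linear functional $\lambda$ satisfies $|\lambda(Y_j)|\le1$ for all $j$, and put $P=\lambda\circ y$. Each interval $[j,j+1]$ contains a point where $|P|\le1$. Markov's inequality on $[0,T]$ gives $\|P\|_\infty\le1+\|P\|_\infty/2$. By separation, for each $r\in[0,1]$ we can write
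$$y(r)=\sum_j\theta_jY_j,\qquad\sum_j|\theta_j|\le2.$$

Grade the Lie ideal generated by $e_1$ by the number of letters $e_1$. Its dilations are induced by $e_1\mapsto be_1$, which sends $s(c)$ to $s(bc)$. By Duhamel's formula, the logarithm of
$$A=s(\theta_0)\cdots s(\theta_{T-1})\,s(0)^{-T}$$
has degree-one part $y(r)$. By Lemma A.1, $e^{y(r)}$ is a word of at most $2TN_m$ letters $s(c)^{\pm1}$ with $|c|\le2$.

For $|b|\le1$ and $M=\lceil2/\eta\rceil$, we have $e^{by(r)}=(\delta_{b/M}e^{y(r)})^M$. This is a word of at most $6TN_m/\eta$ letters with $|c|\le\eta$. Conjugating by $s(0)^{\lfloor r\rfloor}$ extends this to $|r|\le N_m$, at a cost of at most $2N_m+2$ further letters.

Finally, apply Lemma A.1 with the usual grading to $A=e^{e_0}e^{e_1}$. It writes $s(1)$ as a product of at most $N_m$ factors $(e^{be_0}e^{be_1})^{\pm1}$. Moving all exponentials of $e_0$ to the right gives
$$s(1)=\Big(\prod_ie^{\pm b_iy(r_i)}\Big)s(0),\qquad0\le b_i\le1,\quad|r_i|\le N_m.$$
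The resulting word has length at most $Cm^2N_m^2/\eta$. ∎

### B Entropy of the Signature

*Proof of Lemma 4.3.* Let $\Phi:\mathbb R^D\to\mathbb R^D$ be polynomial of degree at most $m$, with Jacobian determinant $J\not\equiv0$. By Bézout's inequality, $\Phi$ is at most $m^D$-to-one on $\{J\ne0\}$. If $Y$ has a density, then so does $\Phi(Y)$, and a change of variables on each branch gives
$$h(\Phi(Y))\ge h(Y)+\mathbb E\log|J(Y)|-D\log m. \tag{11}$$

**Step 1: General increments.** We have $|g_k^w|\le(\sum_{i\le k}(1+|X_i|_1))^{|w|}/|w|!$. Assumption 1 gives $\mathbb E|g_k^w|\le(Ck)^m$. Subadditivity of entropy yields the upper bound.

By Lemma 4.1, we can select $D$ of the $dD$ variables of $S_D$ so that the corresponding Jacobian determinant $J$ is nonzero. Each coordinate $S_D^w$ is homogeneous of degree at most $m$, and $m!\,S_D^w$ has integer coefficients. Hence $J$ is homogeneous of degree at most $mD$, and its nonzero coefficients have modulus at least $(m!)^{-D}$.

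By Assumption 1, $\mathbb E\log|\xi-\zeta|\ge-C$ whenever $\xi$ is one of these $dD$ random variables and $\zeta$ is a complex-valued function of the others. Factor $J$ in its first variable, pass to the leading coefficient, and repeat. At most $mD$ linear factors occur, so
$$\mathbb E\log|J(X_1,\dots,X_D)|\ge-D\log m!-CmD. \tag{12}$$

The selected variables have conditional entropy at least $-CD$ given the others. Applying (11) conditionally gives $h(g_D)\ge-Cm^2D$. Finally, $h(g_{k+1})\ge h(g_{k+1}\mid X_{k+1})=h(g_k)$.

**Step 2: The Gaussian upper bound.** Let $\lambda_r$ be the automorphism with $e_0\mapsto e_0/r$ and $e_i\mapsto e_i/\sqrt r$ for $i\ge1$. It scales the $D$ coordinates with determinant $r^{-Q}$, where $0\le Q\le mD$.

In the untruncated algebra, $\mathbb E\lambda_ks(X)$ has nonnegative coefficients with sum $e^{(1+d/2)/k}$. By independence, every coefficient of the rescaled untruncated signature has mean at most $e^{1+d/2}$. By the shuffle identity, the square of a coordinate of $\lambda_kg_k$ is a sum of at most $4^m$ such coefficients. Hence
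$$h(g_k)-Q\log k=h(\lambda_kg_k)\le CmD.$$

**Step 3: The Gaussian lower bound.** Put $r=\lfloor k/D\rfloor$ and divide the first $rD$ increments into $D$ consecutive blocks of length $r$. In block $j$, write $X_i=Y_j/\sqrt r+R_i$, where $Y=(Y_1,\dots,Y_D)$ is standard normal and independent of the residuals $R$. Then
$$\lambda_rg_{rD}=\prod_{j=1}^D\ \prod_{i\text{ in block }j}\exp\Big(\frac{e_0+Y_j}r+\frac{R_i}{\sqrt r}\Big).$$
As a polynomial in $Y$, each coordinate equals $S_D^w(Y)$ plus terms of lower degree. Its Jacobian determinant $J_R$ in the selected variables therefore has top homogeneous part $J$.

Write $Y=\varrho\vartheta$ in polar coordinates. Then
$$J_R(Y)=J(\vartheta)\prod_{i=1}^{\deg J}(\varrho-\zeta_i),$$
where the roots $\zeta_i$ depend only on $(R,\vartheta)$. The radius $\varrho$ is independent of $(R,\vartheta)$, and its density is bounded uniformly in the dimension. Also $\mathbb E\log\varrho\le\frac12\log(dD)\le Cm$. With (12) and the homogeneity of $J$, this gives $\mathbb E\log|J_R(Y)|\ge-Cm^2D$.

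Applying (11) conditionally once more,
$$h(g_k)\ge h(g_{rD})\ge Q\log r-Cm^2D.$$
Since $r\ge k/(2D)$ and $Q\log(2D)\le Cm^2D$, the lower bound follows. ∎
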